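# EVERY WEAKLY CONVEX PROGRAM ACQUIRES THE AUBIN PROPERTY WHEN INFINITELY MANY SLACK VARIABLES ARE ADDED

Claude

*Autonomous unpublished manuscript*

**Abstract.** For second-order cone programs, and for several other finite-dimensional classes, the Aubin property of the critical point map at a local minimizer forces strong regularity. We show that for $C^{1,1}$ data in infinite dimensions this property is compatible with essentially any behavior of the minimizers. For each separable Hilbert space $\mathbb X$ we construct one function $P(x,w)$ on $\mathbb X\times\ell^2$, with Lipschitz gradient and comparable to $\|w\|^2$, that has the following property. For every proper lower semicontinuous $\varphi$ with $\varphi+\frac12\|\cdot\|^2$ convex, the critical point map of $\varphi+P$ has the Aubin property globally. Adding $P$ changes neither the optimal value nor the minimizers. In particular, any nonempty closed subset of $\mathbb X$ can be the solution set, and the Hilbert space version of a conjecture of Drusvyatskiy, Mordukhovich, and Nghia is false. The conjecture in $\mathbb R^n$ is not decided here.

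**Key words.** Aubin property, strong regularity, tilt stability, second-order cone programming, Lipschitz quotient

**AMS subject classifications.** 49J53, 90C31, 90C48

## 1. Introduction.

Let $\Phi$ be a proper lower semicontinuous (lsc) function on a real Hilbert space. Assume it is *weakly convex*, that is, $\Phi+\frac\rho2\|\cdot\|^2$ is convex for some $\rho>0$. The critical points of the perturbed problems

$$\operatorname{Min}\ \Phi(x)-\langle\eta,x\rangle$$

define the solution map

$$S(\eta):=\{x\mid \eta\in\partial\Phi(x)\}.\tag{1.1}$$

This covers objectives with Lipschitz gradient under affine constraints $g^j(x)\in\mathcal Q_{m_j+1}$, where $\mathcal Q_{m+1}=\{s\mid s_0\ge\|\bar s\|\}$ is the second-order cone.

DEFINITION 1.1. *We say that $S$ has the* global Aubin property *with modulus $\kappa$ if its values are nonempty and*

$$\operatorname{dist}(x,S(\eta'))\le\kappa\|\eta-\eta'\|\qquad\text{for all }\eta,\eta'\text{ and all }x\in S(\eta).$$

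*A critical point $x^*$ is* strongly regular *if $S$ has a single-valued Lipschitz localization around $(0,x^*)$. A local minimizer $x^*$ is* tilt-stable *if, on some ball around $x^*$, the minimizer of $\Phi-\langle\eta,\cdot\rangle$ is unique and Lipschitz in $\eta$ near $0$, and equals $x^*$ for $\eta=0$.*

The usual Aubin property is the local form of this estimate. It lets critical points be followed at a Lipschitz rate, and the question is what it says about the minimizers.

Over polyhedra it is equivalent to strong regularity [5]. Outrata and Ramírez [14] obtained the same conclusion at nondegenerate local solutions of second-order cone programs with at most one block lacking strict complementarity. Their proof was amended in [12] by a refinement of the S-lemma. The restriction on the blocks was removed in [2], and Ma and Sun [11] covered all $C^2$-cone reducible sets. Beyond that class the implication fails at saddle points [11]. At minimizers, Drusvyatskiy, Mordukhovich, and Nghia [4, Conjecture 4.7] conjectured that it holds for all prox-regular, subdifferentially continuous functions on $\mathbb R^n$. It is known under an additional second-order semidefiniteness condition [4, 7], and Ouyang and Milzarek [13] proved it for definable functions.

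Our main result shows that in Hilbert space the Aubin property can be imposed on any weakly convex problem without touching its solutions.

THEOREM 1.2. *There are constants $c_1,c_2,\kappa>0$ with the following property. For every separable Hilbert space $\mathbb X$, of finite or infinite dimension, there is a function $P:\mathbb X\times\ell^2\to\mathbb R$ with Lipschitz gradient such that:*

(i) *$c_1\|w\|^2\le P(x,w)\le c_2\|w\|^2$ for all $(x,w)$.*

(ii) *For every proper lsc function $\varphi$ on $\mathbb X$ with $\varphi+\frac12\|\cdot\|^2$ convex, the solution map of $\Phi(x,w)=\varphi(x)+P(x,w)$ has the global Aubin property with modulus $\kappa$.*

For a general modulus $\rho$ of weak convexity one uses $\rho P$. By (i), $P$ acts on optimal solutions like the harmless term $\|w\|^2$. For each tilt $\eta\in\mathbb X$, the functions $\varphi-\langle\eta,x\rangle$ and $\Phi-\langle\eta,x\rangle$ have the same infimum. The point $x$ is a global minimizer, a local minimizer, or a critical point of the first if and only if $(x,0)$ is one of the second. All global minimizers of the second have $w=0$. In (ii), perturbations of both $x$ and $w$ are allowed.

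THEOREM 1.3. *In each of the following assertions the solution map has the global Aubin property. In* (i)–(iii) *the function $\Phi$ has a Lipschitz gradient.*

(i) *For every nonempty closed subset $\mathcal M$ of a separable Hilbert space $\mathbb X$, there is $\Phi$ on $\mathbb X\times\ell^2$ with $\operatorname{argmin}\Phi=\mathcal M\times\{0\}$.*

(ii) *There is $\Phi$ on $\ell^2$, comparable to $\|\cdot\|^2$, whose minimizer $0$ is neither strongly regular nor tilt-stable.*

(iii) *There is $\Phi$ on $\ell^2$ with a unique minimizer, at which $\Phi$ is flat to infinite order along a line.*

(iv) *With $P$ taken for $\mathbb X=\mathbb R^{m+1}$, the program* $\operatorname{Min}\{P(x,w)\mid x\in\mathcal Q_{m+1}\}$ *is nondegenerate at every feasible point, and none of its solutions is strongly regular.*

Assertion (ii) refutes the Hilbert space version of the conjecture in [4]. The other assertions show that local uniqueness of the minimizer and growth of any finite order are lost as well. Assertion (iv) concerns a single cone, the basic case of [14].

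Two limitations should be stated. The function $P$ cannot be $C^2$, because a surjective self-adjoint Hessian is invertible. Also, the construction uses infinitely many dimensions at every scale, so it does not settle the conjecture in $\mathbb R^n$.

In the language of [1], we construct a Lipschitz quotient mapping that is the gradient of a nonnegative function and vanishes on a line. Lipschitz quotients with large fibers and no gradient structure appear in [3]. Repairing defects one at a time in new directions is an idea used in [8] for Chebyshev sets and in [9] for quotients of metric trees. We also use the regularization of Lasry and Lions [10] and Ekeland's principle [6].

Section 2 proves an auxiliary lemma, which is the case $\mathbb X=\mathbb R$, $\varphi=0$. Section 3 derives both theorems from it.

## 2. A flat valley with the Aubin property.

Let $H=\ell^2$ and fix a basis vector $e_0$. Write $x_0=\langle x,e_0\rangle$ and $\Pi x=x-x_0e_0$. We call $|x|:=\|\Pi x\|$ the *height* of $x$, and $\mathbb Re_0$ *the line*.

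LEMMA 2.1 (auxiliary lemma). *There are $f:H\to\mathbb R$ with Lipschitz gradient and $c_*,\kappa_0>0$ such that:*

1. $c_*|x|^2\le f(x)\le|x|^2$ *for all $x$.*
2. *For all $x,\eta\in H$ there is $x'$ with $\nabla f(x')=\eta$ and $\|x'-x\|\le\kappa_0\|\nabla f(x)-\eta\|$.*

We verify condition 2 through a standard criterion. A Lipschitz map $\mathcal G:H\to H$ has *slope $c$* at $x$ if, for each unit vector $d$, there are points $x'\ne x$ arbitrarily near $x$ with

$$\langle \mathcal G(x')-\mathcal G(x),d\rangle\ge c\|x'-x\|.\tag{2.1}$$

Suppose this holds at every point. By Ekeland's principle, given $x$ and $\eta$, there is $\bar x$ with $\|\bar x-x\|\le\frac2c\|\mathcal G(x)-\eta\|$ that minimizes $\|\mathcal G-\eta\|+\frac c2\|\cdot-\bar x\|$. If $\mathcal G(\bar x)\ne\eta$, then (2.1) in the direction $\eta-\mathcal G(\bar x)$ contradicts minimality. Hence $\mathcal G(\bar x)=\eta$.

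The plan is as follows. We start from a function that vanishes on the line and is strongly convex between flat concave creases. Slope fails at the two sides of each crease. From a dense set of points we then grow *tentacles*. Each is a thin valley leaving in an unused direction, and it supplies slope near its tip. The valley climbs slightly, which keeps the function nonnegative, and ends in a convex *cup*. The boundaries of tentacles are repaired by later tentacles. A sup-convolution finally smooths the creases.

### 2.1. Conventions.

Split the basis so that

$$H=\mathbb Re_0\oplus\bigoplus_{m\ge1}H_m,\qquad H_m=\bigoplus_{k\ge0}H_{m,k},$$

with every $H_{m,k}$ infinite dimensional. A vector is *finite* if it has finite support.

The parameters are fixed in this order:

- a large $D$, and $B=10^8D$;
- a small $\alpha$, and then a small $a$;
- $\mu=\alpha/4$ and a large $L$;
- a large $M$;
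- a small $\varepsilon$, and finally a small $\delta$.

Put $\Lambda=(\log\frac1\delta)^{1/4}$ and $\theta_k=\delta\Lambda^k$ for $k=1,2,3$. Thus $\delta\ll\theta_1\ll\theta_2\ll\theta_3$.

Positive constants $c,C$ never depend on the step of the construction. Until section 2.5 they do not depend on $\varepsilon$ or $\delta$ either. Constants used to choose a parameter depend only on the preceding parameters. The symbol $O(\alpha)$ has an absolute implied constant, and $o(\cdot)$ refers to $\delta\to0$. Second derivatives of $C^{1,1}$ functions are understood almost everywhere on finite-dimensional subspaces.

### 2.2. The initial function.

Let $(t_m)$ be dense in $\mathbb R$, and put

$$C_m(\rho)=\{x\mid\operatorname{dist}(x-t_me_0,H_m)\le\rho|x|\}.$$

Off the line, let $\chi_m(x)=\chi(\operatorname{dist}(\Pi x,H_m)/|x|)$, where $\chi$ is a smooth cutoff equal to $1$ on $[0,\frac25]$ and to $0$ on $[\frac12,\infty)$. These functions have disjoint supports. Let $\pi_k(x)=\pi(2^{-k}|x|)$, $k\in\mathbb Z$, be a smooth partition of unity with $\operatorname{supp}\pi\subset[\frac12,2]$.

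Put $I_k=2^k\mathbb Z$ and $I_{k,m}=\{t\in I_k\mid|t-t_m|>2^k\}$. For any such set $I$, let $\omega_I(t)=\frac12(t-t')(t-t'')$ between consecutive points $t',t''$ of $I$. Define $\psi_0=0$ on the line and, elsewhere,

$$\psi_0(x)=\tfrac12|x|^2+\alpha\sum_k\pi_k\Big[\big(1-\textstyle\sum_m\chi_m\big)\omega_{I_k}(x_0)+\sum_m\chi_m\,\omega_{I_{k,m}}(x_0)\Big].$$

Let $K_0$ consist of the line and of all points that satisfy $x_0\in I_k$ and $|x|\le2^{k+1}$ for some $k$ and lie in no $\operatorname{int}C_m(\frac13)$. This set is closed and nowhere dense.

We have $\frac14|x|^2\le\psi_0\le\frac12|x|^2$. Off $K_0$ the function is smooth and $\partial^2\psi_0/\partial x_0^2=\alpha$. Therefore, off $K_0$,

$$\begin{gathered}\psi_0=(\tfrac12+O(\alpha))|x|^2,\qquad\nabla\psi_0=\Pi x+O(\alpha)|x|,\\ \psi_0''=\Pi+O(\alpha),\qquad\psi_0''\succeq\tfrac\alpha2I+\tfrac12\Pi .\end{gathered}\tag{2.2}$$

On $C_m(\frac13)$, $\psi_0$ depends only on $x_0$ and $|x|$. Near a point of $K_0$ off the line, it is a smooth function minus $a_0(\Pi x)|x_0-t|$, with $a_0\ge0$ smooth. The Hessian of the smooth part is at least $\frac12$ on $e_0^\perp$.

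We construct functions $\psi_0\ge\psi_1\ge\cdots$ and disjoint closed sets $K_0,K_1,\dots$. Points of $A_i=H\setminus(K_0\cup\dots\cup K_i)$ are called *free*. The induction hypotheses are the following.

**(H1)** On $A_i$, $\psi_i$ is locally $C^{1,1}$, with $\mu I\preceq\psi_i''\preceq LI$ and $c\delta^8|x|\le\|\nabla\psi_i(x)\|\le L|x|$.

**(H2)** $\psi_i$ is continuous, $\psi_i\ge\delta^{19}|x|^2$, and $\psi_i-\frac K2\|\cdot\|^2$ is concave, where $K=C\delta^{-2}$.

Both hold for $i=0$.

### 2.3. Growing one tentacle.

Write $\psi=\psi_{i-1}$. Take a finite free point $p$, the *tip*, and put $y=\nabla\psi(p)$, $r=|p|$, and $\ell=r/\delta^2$.

Each $\psi_j$ will be even in every coordinate that does not occur in the finite vectors used so far. Hence $y$ is finite.

We work in the *units of the tentacle*: the origin is moved to $p_0e_0$, lengths are divided by $\ell$, and values by $\ell^2$. Then

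$$\|p\|=r=\delta^2,\qquad c\delta^{10}\le\|y\|\le L\delta^2.$$

**The data.** These are:

- an index $m$ with $|t_m-p_0|\le r$;
- a finite vector $v$, and a smooth curve $b(s)$ in the span of finitely many finite vectors;
- a basis vector $e\in H_m$;
- a subspace $E=H_{m,k}$ with $k\ge1$, not used before.

Both $e$ and $E$ are *fresh*. This means that they are orthogonal to each other, to $p,y,v,b$, and to all finite vectors of earlier steps.

Put $F=\mathbb Re\oplus E$ and $\gamma(s)=p+se+\theta_2sv+b(s)$. Define the tube, the zone, and the enlarged zone by

$$\begin{aligned}
T&=\{\gamma(s)+\xi\mid 0<s<10Mr,\ \xi\perp e,\ \|\xi\|<\theta_1s\},\\
Z&=\{x\mid Mr\le|x|\le3D,\ \operatorname{dist}(x,F)\le|x|/10\},\\
Z^+&=\{x\mid Mr/2\le|x|\le4D,\ \operatorname{dist}(x,F)\le|x|/5\}.
\end{aligned}$$

Note that $Z^+\subset C_m(\frac14)$. The data are *admissible* if the following conditions hold.

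**(A1)** $\|v\|\le2$ and $\langle y,v\rangle\ge c\|y\|$.

**(A2)** $b$ is supported in $(0,s_1]$, where $s_1=\delta^{9/8}\|y\|$. Moreover $\|b\|\le\theta_3s$, $\|b'\|\le C\theta_3$, and $\|b''\|\le C\delta/(\Lambda s)$.

**(A3)** $T\subset A_{i-1}$, and $Z^+$ misses the sets $Z_j^+$ and $O_j$ (defined below) of all earlier steps.

Lemma 2.5 will provide such data. By (A3), $\psi=\psi_0$ on $Z^+$.

**The valley.** To $x=\gamma(s)+\xi$, with $\xi\perp e$, associate $X=(r+s)e+\xi$. On $Z^+$ we use the same coordinates with $b$ omitted, and the two definitions agree on $T\cap Z^+$. The Jacobian of $x\mapsto X$ is $I+O(\theta_3)$.

Let $z$ be the projection of $x$, equivalently of $X$, onto $E$. Put

$$N(X)=\big(B^2\|X-z\|^2+\|z\|^2\big)^{1/2},\qquad q_0(X)=N(X)-B\langle X,e\rangle\ge0.$$

On $T\cup Z^+$ define

$$q(x)=\psi(p)+\langle y,x-p\rangle+q_0(X)+V(N(X)),\qquad u=\psi-q,$$

where the concave function $V$ is specified in (2.5). Let

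$$O=\{p\}\cup\{x\in T\cup Z^+\mid u(x)\ge0,\ |x|\le2D\}.$$

On $Z^+$ we will have $V'=o(|X|)$ and $V''=o(1)$. By (2.2), for $M$ large and with or without the term $V$, it follows that on $Z^+$

$$u=\tfrac12|X|^2-q_0(X)+\varrho(X),\qquad \langle\nabla_Xu,X\rangle=\tfrac12|X|^2+u+O(\alpha)|X|^2.\tag{2.3}$$

Here $\varrho=O(\alpha)|X|^2$, $\nabla\varrho=O(\alpha)|X|$, and $\varrho''=O(\alpha)$. The second formula follows from the first by Euler's identity for $q_0$.

Let $\bar\chi$ be a smooth nonincreasing cutoff equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Put

$$W(x)=8\bar\chi(|x|/D)+a(4-|x|^2/D^2).$$

For $D$ large, $-\frac14\Pi\preceq W''\preceq\frac14\Pi$. Also $W\ge3a$ for $|x|\le D$, and $W\le0$ for $|x|\ge2D$.

Put $y^\sharp=y+(\theta_2\langle y,v\rangle-B)e$ and $\sigma=1-\|y^\sharp\|/B$. By (A1),

$$\sigma=(1+o(1))\theta_2\langle y,v\rangle/B,\qquad\delta^{11}\le\sigma\le C\theta_2\delta^2 .$$

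On $Z^+$,

$$q=\psi(p)-r\theta_2\langle y,v\rangle+\sigma N+V(N)+J,\qquad J:=(1-\sigma)N+\langle y^\sharp,X\rangle .\tag{2.4}$$

Let $\bar X$ be the point of the ray $-\mathbb R_+y^\sharp$ with $N(\bar X)=N(X)$. Since $N$ is a Hilbert norm, $J=(1-\sigma)N(X-\bar X)^2/(2N)\ge0$.

The function $h_1=u+V(N)-W+a$ does not involve $V$. By (2.3), along this ray it increases at a rate at least $c$ for $1\le N\le3BD$. It vanishes at one value $N_1\in(3B,5B)$.

Put $\beta=(\sigma+\delta^8)^{1/2}$. Choose a smooth $V$ on $[Br,5BD]$ with $V(Br)=V'(Br)=0$ and

$$\begin{gathered}
-\varepsilon\le V''\le-\delta^{16},\qquad V''=-\varepsilon\ \text{ on }[Br,Br+2Bs_1],\\
V''\ge-C\beta\ \text{ for }N\ge2Br,\qquad V'\ge-\sigma/2\ \text{ for }N\le N_1-2\beta,\\
-\sigma-2\delta^8\le V'\le-\sigma-\delta^8\ \text{ for }N\ge N_1-\beta .
\end{gathered}\tag{2.5}$$

This is possible because $s_1+\delta^{16}=o(\sigma)$.

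LEMMA 2.2.

(i) *On $O\cap T$ one has $\|\xi\|\le C\delta s$. Conversely, $u>0$ at points of $T$ with $\|\xi\|\le c\delta s$. On $T$, $\|u''\|\le C\delta^{-2}$.*

(ii) *On $O\cap Z^+$ one has $\operatorname{dist}(x,F)\le|x|/1000$, and $x\in T$ if $|x|\le5Mr$. In particular $O$ is closed.*

(iii) *At each point of $O\setminus\{p\}$ one has $\|q''\|\le C\delta^{-2}$, and $q''(d,d)\ge c\|d\|^2$ for all $d\perp\nabla u$. There is also $d_0$ with $\|d_0\|\le2$, $\langle\nabla u,d_0\rangle>0$, and $q''(d_0,d_0)\le-\delta^{16}$.*

*Proof.* On $T$ we have $r+s\asymp\delta^2$. Hence $q_0\asymp\|\xi\|^2/\delta^2$ and $N-Br=(B+o(1))s$.

Put $\tilde\psi=\psi-\psi(p)-\langle y,\cdot-p\rangle$ and $k(s)=\langle\nabla\tilde\psi(\gamma(s)),e\rangle$. Since $\gamma'=e+o(1)$, (H1) gives $k'\ge\mu-o(1)$. On $T$,

$$\tilde\psi=\int_0^sk+o(s^2),\qquad\langle\nabla\tilde\psi,e\rangle=k(s)+o(s).$$

So the function $\tilde u:=u+q_0=\tilde\psi-V(N)$ satisfies $\tilde u\asymp s^2$ and $\|\nabla\tilde u\|\le Cs$. Moreover,

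$$\langle\nabla\tilde\psi,e\rangle-\tilde\psi/s\ge(\mu/2-o(1))s.\tag{2.6}$$

The first two claims of (i) follow.

Put $\tilde q=q_0+V(N)$. If $d$ has $X$-coordinates $d'$, then

$$\begin{gathered}q''(d,d)=\tilde q''(d',d')-\langle\nabla\tilde q,b''\rangle\langle d,e\rangle^2,\\ \tilde q''=(1+V')N''+V''\,\nabla N\otimes\nabla N .\end{gathered}\tag{2.7}$$

By (A2), the term with $b''$ is bounded on $T$, and it is $O(1/\Lambda)$ on $O\cap T$. This gives the Hessian bounds in (i) and (iii).

For (ii), (2.3) gives $q_0\le|X|^2$. We also have $q_0\ge B\operatorname{dist}(X,F)^2/(2\|X\|)$, and the choice of $B$ yields the first claim. If $|x|\le5Mr$, then $q_0\le C\delta^2\|X\|$. This forces $s>0$ and $\|\xi\|\le C\delta s$.

For (iii), work in $X$-coordinates and put $\hat X=X/\|X\|$. Let $\rho=s$ on $T$ and $\rho=\|X\|$ on $Z^+$. On $O\setminus\{p\}$,

$$\|\nabla\tilde u\|\le C\rho,\qquad q_0\le C\rho^2,\qquad\langle\nabla u,\hat X\rangle\ge c\rho.$$

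On $Z^+$ these follow from (2.3). On $T$, the last one follows from (2.6) for small $\varepsilon$, because $\langle\nabla q_0,\hat X\rangle=q_0/\|X\|\le\tilde u/s$.

Write $d=t\hat X+d^\perp$, with $d^\perp$ orthogonal to $X$ in the inner product of $N$. Put $\mathcal P^2=N''(d,d)=N(d^\perp)^2/N$. In that inner product, the angle between $e$ and $X$ has cosine $1-q_0/N$. Therefore

$$|\langle\nabla q_0,d^\perp\rangle|\le\sqrt{2q_0}\,\mathcal P,\qquad\|d^\perp\|\le C\mathcal P .$$

If $d\perp\nabla u$, it follows that $|t|\le C\mathcal P$. Hence $N''(d,d)\ge c\|d\|^2$, and (2.7) gives the lower bound for $q''$ when $\varepsilon$ is small.

Finally, let $d_0$ correspond to $\hat X$. Then $N''(\hat X,\hat X)=0$, and $V''=-\varepsilon$ wherever $b''\neq0$. So (2.7) gives the last claim. ∎

**The cup.** Let $G$ be the Moreau envelope, with parameter $1$, of $\max\{t,\|z\|\}$ on $\mathbb R\times E$. Its gradient is the projection onto the truncated second-order cone $\{(\tau,\zeta)\mid\tau\ge0,\ \|\zeta\|\le1-\tau\}$. Thus $G$ is convex, nonnegative, and piecewise smooth, with $0\le\partial_tG\le1$ and $\|G''\|\le1$. For $\|z\|\le1$:

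- $G=\frac12\|z\|^2$ if $t\le0$, and $G=t-\frac12$ if $t\ge1+\|z\|$.
- If $0<t<1+\|z\|$, then $G''\succeq g_1\otimes g_1$, where $g_1=(1,-z/\|z\|)/\sqrt2$.
- $G\ge t-\frac12+\frac12\min\{1,(1-t)_+^2\}$.

On $T\cup Z^+$ put

$$\Xi_0=\Big(\frac Wa,\frac z{4D}\Big),\qquad\Xi=\Big(\frac{W-u}a,\frac z{4D}\Big),$$

$$Q=\psi-aG(\Xi_0)+aG(\Xi),\qquad h=u-W+a\Big(1+\frac{\|z\|}{4D}\Big).$$

Write $\tau_0=\partial_tG(\Xi_0)$ and $\tau=\partial_tG(\Xi)$.

The function $Q-\psi$ is nonpositive where $u\ge0$ and nonnegative where $u\le0$. It vanishes where $u\ge0$ and $|x|\ge2D$. We have $Q=q$ on $T$, and also wherever $u\ge0$ and $h\le0$.

The *cup* is $U=\{x\in O\mid u>0,\ h>0\}$. Put $g=\|z\|+\|\nabla Q\|/(2L)$.

LEMMA 2.3. *For a suitable $L$, depending only on $D,B,\alpha,a$, the following hold on $Z^+\cap\{|x|\ge2\}$.*

(i) *$\|Q''\|\le L$ and $\|\nabla Q\|\le L|x|$. On $U$ one has $|x|\ge3$ and $Q''\succeq\mu I$.*

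(ii) *The functions $u,h,g$ depend on $z$ only through $\|z\|$. In that variable $u$ is nondecreasing, and $h$ and $g$ increase at a rate at least $c$. On $U$, the projection of $\nabla Q$ onto $E$ is $\lambda_1z$ with $\lambda_1\ge\mu$.*

(iii) *Where $u\ge-1$, the derivatives of $u$ and $h$ in the direction $x$ are at least $c$. On $\bar U\cap\{|x|\ge D/4\}$ one has $\langle\nabla Q,x\rangle\ge|x|^2/4$.*

(iv) *$\|\nabla Q\|\ge c\delta^8$ on the boundary of $U$.*

*Proof.* The upper bounds in (i) are clear. If $h>0$ and $|x|\le D/2$, then $u>8$, so $|x|\ge3$ by (2.3).

The first part of (iii) follows from (2.3), since $W$ decreases with the height. For the second part, note that

$$\nabla Q=\nabla\psi_0-\tau\nabla u-(\tau_0-\tau)\nabla W+O(a).$$

On $\bar U$ we have $\tau\le\tau_0$, and $\tau u\le9$ because $\tau=0$ when $u\ge W$. Now use (2.2) and (2.3).

Next we prove convexity. We have

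$$\begin{aligned}Q''={}&(1-\tau)\psi_0''-(\tau_0-\tau)W''+\tau q''\\&+a\,\Xi'^{\top}G''(\Xi)\,\Xi'-a\,\Xi_0'^{\top}G''(\Xi_0)\,\Xi_0'.\end{aligned}$$

By (2.2), the first two terms together are at least $(1-\tau)\alpha/2$. The last term vanishes for $|x|\le D$. For $|x|\ge D$ it is $O(a)$, because $\Xi_0'$ is bounded there independently of $a$.

If $u\ge W$, then $\tau=0$ and we are done. At the other points of $U$, the fourth term is at least $\nabla h\otimes\nabla h/(2a)$. Here $q''=N''+o(1)$, the kernel of $N''$ is $\mathbb RX$, and $\langle\nabla h,X\rangle\ge c$. Hence $q''+\frac12\nabla h\otimes\nabla h\succeq cI$, with $c$ depending only on $D$ and $B$. For small $a$ we obtain $Q''\succeq\mu I$.

For (ii), the derivative of $u$ with respect to $\frac12\|z\|^2$ is $1+O(\alpha)-(1+V')/N>0$. The claims for $h$ and $g$ follow, since $W$ is nonincreasing in $\|z\|$ and $\|Q''\|\le L$. The last claim follows from rotational symmetry in $E$ and from (i), applied in a direction of $E$ orthogonal to $z$.

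For (iv), boundary points with $h>0$ have $|x|\ge D$ and are covered by (iii). At the other boundary points $h=0$ and $\nabla Q=\nabla q$. Put $\Delta=\|X-\bar X\|$. On $O\cap\{|x|\ge2\}$,

$$\begin{gathered}J\ge c\Delta^2,\qquad\|\nabla J\|\ge c\Delta,\\ |h-h_1(\bar X)|+|u-W+a-h_1(\bar X)|\le C(\Delta+\beta^2).\end{gathered}\tag{2.8}$$

If $N\le N_1-\beta$, then $h=0$ forces $\Delta\ge c\beta$. By (2.4), $\|\nabla q\|\ge c\beta-C\beta^2$.

If $N\ge N_1-\beta$, consider $\nabla_Xq=(1+V')\nabla N+y^\sharp$. In the norm dual to $N$, its length is at least $(1-\sigma)-(1+V')\ge\delta^8$. ∎

By (iv) we can fix $c_0>0$ with $g>2c_0\delta^8$ on the boundary of $U$. Define

$$\Omega=\{x\in U\mid g\le c_0\delta^8\},\qquad K_i=(O\setminus U)\cup\Omega .$$

By (iii), $\Omega\subset\{|x|<D/4\}$. The set $K_i$ is closed, and by (A3) it misses the earlier sets $K_j$. Finally, put

$$\psi_i=Q\ \text{ on }O\setminus\{p\},\qquad\psi_i=\psi\ \text{ elsewhere.}$$

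Thus $\psi_i=\psi$ on the earlier sets $K_j$. On $A_i$, the function $\psi_i$ equals $Q_j$ in a cup $U_j$, and it equals $\psi_0$ outside the cups.

LEMMA 2.4. *The function $\psi_i$ satisfies* (H1) *and* (H2).

*Proof.* On $U\setminus\Omega$, Lemma 2.3(ii) gives $c_0\delta^8<g\le C\|\nabla Q\|$. The rest of (H1) is Lemma 2.3(i).

Near a point of $O\setminus\{p\}$ with $u=0$, we have $\psi_i=\min\{\psi,Q\}$. Near $p$ we have $\psi-C\|x-p\|^2\le\psi_i\le\psi$. So $\psi_i$ is continuous, and at every point it has a local quadratic upper support with constant $K$. This gives the concavity in (H2).

It remains to prove the lower bound on $O$.

*On $O\cap T$.* By (2.5), $V\ge-(\frac12+o(1))\theta_2s\langle y,v\rangle$. Also $\|\xi\|\le C\delta s$. Hence

$$q\ge\psi(p)+\langle y,\theta_2sv+b+\xi\rangle+V\ge\psi(p)-\theta_3s_1\|y\|=\psi(p)-o(\delta^2)\|y\|^2.$$

Since $\psi\ge0$, (H2) gives $\psi(p)\ge\|y\|^2/(2K)$. So $q\ge c\delta^2\|y\|^2\ge c\delta^{18}|x|^2$.

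*On $O\cap Z^+$.* Here $Q\ge q$. If $N\le N_1-2\beta$, then (2.4) and (2.5) give, for $M$ large,

$$q\ge\sigma N/2-2Br\sigma\ge\sigma N/4.$$

If $N\ge N_1-2\beta$, they give

$$q\ge\sigma+J-2\delta^8|N-N_1|-4\delta^8\beta .$$

For $|x|\le D$, the lower bound for $G$ yields $Q\ge q+c(u-W+a)_+^2$. By (2.8),

$$J+c(u-W+a)_+^2\ge c(N-N_1)_+^2-C\beta^4 .$$

Hence $Q\ge\sigma-C(\delta^8\beta+\delta^{16}+\beta^4)\ge\sigma/2$. For $|x|\ge D$ we simply have $Q\ge\psi_0-aG(\Xi_0)\ge\psi_0-3a$.

In all cases on $O\cap Z^+$, $Q\ge c\sigma|x|^2\ge\delta^{19}|x|^2$. ∎

### 2.4. Finding room for a tentacle.

LEMMA 2.5. *Admissible data exist at every finite free point $p$.*

*Proof.* Objects of an earlier step $j$ carry the subscript $j$. Their *hair* is

$$\Gamma_j=O_j\cap\{|x|\le2Mr_j\}\subset K_j.$$

Put $s_j(x)=\langle x,e_j\rangle$. Lemma 2.2 gives two facts.

(F1) For $x\in\Gamma_j\setminus\{p_j\}$, the ball of radius $\delta s_j(x)$ around $x$ lies in $T_j$. So it misses $K_0,\dots,K_{j-1}$.

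(F2) Consider a subspace orthogonal to $e_0$, to $F_j$, and to the finite data of step $j$. The projection of any $x\in O_j$ onto it has norm at most $|x|/1000$.

The zones are disjoint, so $p$ lies in at most one of them. That tentacle, if there is one, is the *host*. Its objects carry a star, and its units are used whenever it is involved.

Call $p$ *sheltered* if $p\in C_m(\frac14)$ for some $m$, and in that case take this $m$. Otherwise take any $m$ with $|t_m-p_0|\le r$. A point that has a host is sheltered.

**Choice of $v$.** We distinguish four cases. A hat denotes normalization, with $\hat0=0$.

*Case 1: there is no host, or $|p|>2D$.* Take $v=\Pi p/|p|$.

If $p$ is not sheltered, modify $v$ as follows. The points of $K_0$ of height at least $r/2$ have $x_0$ in a grid $I_k$ with $2^k\ge r/4$. Add $\pm e_0/2$ to $v$, with the sign pointing away from the grid point nearest to $p_0$.

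*Case 2: $|p|\le2D$ and $u_*(p)<0$.* Take $v=\hat y-\widehat{\nabla u_*(p)}$. We claim that $\|v\|\ge\alpha$.

Suppose not. In the coordinates of the host, $\nabla_Xu_*=t(\Pi X+O(\alpha)|X|)$ for some $t>0$. By (2.3), $t\le\frac12+O(\alpha)$, and

$$\nabla q_0=(1-t)\Pi X+O(\alpha)|X|.$$

The $e_*$-component of $\nabla q_0$ is $B^2\langle X,e_*\rangle/N-B$, which is nonpositive. Therefore $\langle X,e_*\rangle\le O(\alpha)|X|$. But then this component is at most $-B/2$, whereas $\|\nabla q_0\|\le5D$. This proves the claim.

Consequently, $\langle v,y\rangle\ge c\|y\|$ and $\langle v,\nabla u_*(p)\rangle\le-c\|\nabla u_*(p)\|$.

*Case 3: $p\in U_*$ and $|p|\ge D/2$.* Take $v=\hat p$.

*Case 4: $p\in U_*$ and $|p|<D/2$.* Take $v=\bar z+\kappa_1\hat y$, where $\kappa_1$ is a small constant. Here $\bar z$ is the normalized projection of $p$ onto $E_*$, or any finite unit vector of $E_*$ if that projection vanishes.

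In each case (A1) holds, by (2.2) or Lemma 2.3.

**Choice of $b$.** For each earlier step $j\ge1$ other than the host, put

$$\rho_j=\operatorname{dist}(p,\Gamma_j)>0,\qquad R_j=\delta s_j(p).$$

Call $j$ *close* if $\rho_j\le\delta^{1/2}R_j$. In that case $p\in T_j$ and $u_j(p)<0$.

A close hair meets $Z_*^+$, so by (A3) it is later than the host. From (F1), for close indices $j\ne j'$ with $R_j\le R_{j'}$, and for every close $j$ respectively,

$$\rho_{j'}\ge R_j/3,\qquad \operatorname{dist}(p,K_0\cup K_*)\ge R_j/2 .\tag{2.9}$$

So the intervals $[\delta^{1/8}\rho_j,\delta^{1/4}R_j]$, for $j$ close, are disjoint.

Choose cutoffs $\phi_j$ supported in these intervals and equal to $1$ on $[\rho_j,\delta^{1/2}R_j]$, with

$$|s\phi_j'|+|s^2\phi_j''|\le C/\log\tfrac1\delta.$$

Put

$$b(s)=-\theta_3s\sum_{j\text{ close}}\phi_j(s)\,\widehat{\nabla u_j(p)} .$$

Condition (A2) follows once we know that $s_j(p)\le C\|y\|$ for every close $j$.

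In Cases 1–3 this holds because $\|y\|\ge c|p|$. In Case 4, join $p$ by a segment to a nearby point of $\Gamma_j$, and follow $T_j$ back to $p_j$. This path misses $K_*$ and stays below height $D$, so it remains in $U_*$. Thus $p_j\in U_*$, and by the rule stated next, $e_j\in E_*$. Lemma 2.3(ii) then gives $s_j(p)\le\|y\|/\mu$.

**Choice of $e$ and $E$.** Take a fresh basis vector $e$ from $H_{m,0}$ in Cases 1 and 2, and from $E_*$ in Cases 3 and 4. Then take a fresh $E$.

If $p\notin U_j$, then $F\perp F_j$. So $Z^+$ misses $Z_j^+$, and by (F2) it misses $O_j$. If $p\in U_j$, then $r\ge3\ell_j$, and for $M$ large these sets are separated by height.

It remains to prove that $T\subset A_{i-1}$. Take $x=\gamma(s)+\xi\in T$ and write $x=x'+se$. Then

$$x'\perp e,\qquad x'-p=\theta_2sv+b(s)+\xi,\qquad\|x'-p\|\le2\theta_3s.$$

**The tube misses $O_j$ when $j$ is not the host.** Suppose $x\in O_j$. If $|x|\ge2Mr_j$, then (F2) gives $\|x-p\|\le|x|/500$. So $p\in Z_j$, which is excluded. Hence $x\in\Gamma_j$, and $s\le C\delta s_j(x)$.

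The function $\psi_{j-1}$ is even in the coordinate $e$ and has Hessian at most $L$ on $T_j$. The function $q_j$ grows in that coordinate with curvature at least $c\delta^{-2}$. Thus

$$u_j(x')\ge u_j(x)+c\delta^{-2}s^2 .$$

In particular $x'\in\Gamma_j$. So $\rho_j\le2\theta_3s\le C\theta_3R_j$, and $j$ is close.

Now use Taylor's formula at $p$, together with $u_j(p)<0$ and $\|u_j''\|\le C\delta^{-2}$. This gives

$$c\delta^{-2}s^2\le\langle\nabla u_j(p),x'-p\rangle .\tag{2.10}$$

Since $\|\nabla u_j(p)\|\le C\delta^{-2}R_j$, we obtain $s\le C\theta_3R_j$. Therefore $s\in[\rho_j,\delta^{1/2}R_j]$, and

$$x'-p=-\theta_3s\big(\widehat{\nabla u_j(p)}+o(1)\big).$$

This contradicts (2.10).

**The tube misses $K_0$ and $K_*$.** If $b(s)\ne0$, then $\|x-p\|\le2\delta^{1/4}R_j$ for some close $j$, and (2.9) applies. So assume $b(s)=0$. Then $x'=p+\theta_2s(v+o(1))$.

If $p$ is sheltered, then $x\in\operatorname{int}C_m(\frac13)$. If not, the coordinate $x_0$ has moved away from the nearest grid point, by a positive amount that is $o(r)$. Either way $x\notin K_0$.

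Suppose now that $x\in K_*$.

In Case 1 we have $|x|\ge|x'|>|p|>2D$, which is impossible.

In Case 2, (F2) places $x$ and $x'$ within $|p|/100$ of $p$. In that ball $\|u_*''\|\le C/|p|$. Since $e\perp F_*$ and $B\gg D$, we also have $u_*(x)\le u_*(x')-cs^2/|p|$. By the choice of $v$, $\langle\nabla u_*(p),x'-p\rangle\le0$. So Taylor's formula gives $u_*(x)<0$, a contradiction.

In Cases 3 and 4 we have $s\le2D$, so $x'=p+o(1)$. By Lemma 2.3(ii), passing from $x'$ to $x$ does not decrease $u_*$, $h_*$, or $g_*$.

In Case 3, Lemma 2.3(iii) shows that $u_*$ and $h_*$ increase from $p$ to $x'$. Moreover $x$ is too high to lie in $\Omega_*$.

In Case 4, $u_*(p)>8$. For small $\kappa_1$, both $h_*$ and $g_*$ increase from $p$ to $x'$, by Lemma 2.3(ii).

In both cases $x\in U_*\setminus\Omega_*$, a contradiction. ∎

### 2.5. Proof of the auxiliary lemma.

Let $\lambda=1/(2K)$, and let $\partial^+$ denote the superdifferential. For any $\psi$ satisfying (H2), the sup-convolution

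$$\psi^\lambda(x)=\max_n\Big\{\psi(n)-\frac{\|x-n\|^2}{2\lambda}\Big\}$$

has a Lipschitz gradient [10]. The maximization is strongly concave. Hence

$$\nabla\psi^\lambda(x)=y\iff y\in\partial^+\psi(n)\ \text{ with }\ n=x+\lambda y .\tag{2.11}$$

We say that the pair $(n,y)$ *represents* $x$.

Enumerate a countable base of open balls of $H$, and go through the balls in order. If there is a finite free point $p$ with $p-\lambda\nabla\psi_{i-1}(p)$ in the current ball, grow the next tentacle at $p$. Otherwise skip the ball.

Put $\psi_\infty=\inf_i\psi_i$ and $f=\psi_\infty^\lambda$. The function $\psi_\infty$ satisfies (H2) and $\psi_\infty\le\frac12|x|^2$. This gives condition 1.

On $K_i$ we have $\psi_\infty=\psi_i$, and $\psi_\infty\le\psi_i$ everywhere. Therefore

$$n\in K_i,\quad y\in\partial^+\psi_i(n)\quad\Longrightarrow\quad\nabla f(n-\lambda y)=y .\tag{2.12}$$

We now show that $\nabla f$ has a uniform positive slope.

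**Regular pairs.** In this part the constants may depend on $\delta$.

At a point $n\in K_i\setminus\{p_i\}$ with $u=0$, the superdifferential of $\psi_i$ is the segment

$$\{\nabla\psi_{i-1}-\tau\nabla u\mid0\le\tau\le\tau_0(n)\}.$$

Call a pair as in (2.12) *regular* in the following situations:

(a) $u(n)>0>h(n)$, or $n\in U$ and $g(n)<c_0\delta^8$;

(b) $u(n)=0$ and $0<\tau<\tau_0(n)$;

(c) $u(n)=0$, $h(n)<0$, and $\tau=1$;

(d) $i=0$, and $y$ is a nonextreme point of the segment $\partial^+\psi_0(n)$.

Given a regular pair and a unit vector $d$, we find arbitrarily close distinct pairs as in (2.12) with

$$\langle y'-y,d\rangle\ge c(\|n'-n\|+\|y'-y\|).$$

This gives (2.1) at the represented point.

At points of $O\setminus\{p\}$, Lemma 2.2(iii) lets us minimize $q''$ over $d_0+\nabla u^\perp$. The minimizer $d_1$ is bounded and satisfies $\langle\nabla u,d_1\rangle>0$ and $q''(d_1,d_1)\le-\delta^{16}$. Hence $q''d_1$ is a negative multiple of $\nabla u$, of norm at least $c$. It follows that $q''$ has a uniformly bounded inverse. Together with Lemma 2.3(i), this settles (a).

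In (b) and (c), keep $\tau$ fixed and move $n$ along the $C^1$ hypersurface $\{u=0\}$, in the direction of the tangential part of $d$. The form $(1-\tau)\psi_{i-1}''+\tau q''$ is bounded, and it is uniformly positive on the tangent space. So this move works if $|\langle d,\widehat{\nabla u}\rangle|$ is below a fixed constant.

Otherwise it suffices to move $y$ in the appropriate one of the directions $\pm\nabla u$. In (b) we vary $\tau$. In (c) we either decrease $\tau$ or move $n$ in the direction $d_1$.

Case (d) is treated like (b), using the description of the creases in section 2.2.

**The other pairs.** At any stage $i$, a pair in the graph of $\partial^+\psi_i$ that is not regular is a limit of pairs $(p,\nabla\psi_i(p))$ with $p$ free. Indeed, the sets $K_j$ are closed and disjoint, so only one of them matters locally. The cases are as follows.

- Points of the line, where $y=0$, are approached from outside $K_0$.
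- The endpoints of a segment $\partial^+\psi_0(n)$ are approached from the two sides of the crease.
- Tips, and pairs with $u=0$ and $\tau=0$, are approached from outside $O$.
- Pairs with $u>0=h$, and pairs with $u=0\le h$ and $\tau=\tau_0>0$, are approached radially from the cup, by Lemma 2.3(iii).
- Points with $g=c_0\delta^8$ are approached by increasing $\|z\|$.

Finite points are dense in the open free set.

Suppose that $x$ is represented by a regular pair at no stage. Then every ball of the base that contains $x$ receives a tip. So there are infinitely many tentacles with $x_i:=p_i-\lambda y_i\to x$. By (2.12),

$$y_i\to\nabla f(x),\qquad p_i\to n:=x+\lambda\nabla f(x).$$

Fix a unit vector $d$. The axes $e_i$ are orthonormal, so we may assume $|\langle d,e_i\rangle|\le\frac12$.

For $0<s\le r_i$ put

$$n'=\gamma_i(s)+\xi,\qquad\xi=c\delta s\,(d-\langle d,e_i\rangle e_i).$$

By Lemma 2.2(i), $n'\in K_i$ and $u(n')>0$. Put $y'=\nabla q(n')$ and $x'=n'-\lambda y'$.

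We have $y'-y_i=(I+O(\theta_3))\nabla\tilde q$. The component of $\nabla\tilde q$ along $e_i$ is $O(s)$. In the units of the tentacle, its transversal component is $(1+V')(B^2(\xi-z)+z)/N$, with $N\asymp\delta^2$. Hence, with constants independent of $\delta$,

$$\langle\nabla f(x')-y_i,d\rangle\ge cs/\delta,\qquad\|x'-x_i\|\le Cs .\tag{2.13}$$

If $n$ is off the line, the heights $r_i$ are bounded below. Fix a small $s$ and take $i$ large. Then (2.13) gives (2.1) at $x$.

If $n$ is on the line, then $x=n$ and $\nabla f(x)=0$. Take basis vectors $e'\in H_1$ and $e''\in H_2$. For $k\to-\infty$ let $t$ be a point of $I_k$ nearest to $x_0$, and put

$$n^k=te_0+2^k(e'+e'')/\sqrt2\in K_0 .$$

Together with an endpoint of $\partial^+\psi_0(n^k)$, this point forms a pair that is never regular. So tips accumulate at $n^k$.

Apply (2.13) to such a tip, with $s=r_i\asymp2^k$. Since $\|y_i\|\le Lr_i$, we obtain

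$$\langle\nabla f(x'),d\rangle\ge(c/\delta-L)r_i\ge r_i,\qquad\|x'-x\|\le Cr_i .$$

This gives (2.1) on the line as well.

Thus $\nabla f$ has a uniform positive slope everywhere, and condition 2 follows. ∎

## 3. Proofs of the main theorems.

*Proof of Theorem* 1.2. Let $(x_k)$ be the coordinates of $x$ in an orthonormal basis of $\mathbb X$. Regard $f$ as a function on $\mathbb R\times\ell^2$, and put

$$\mathbf f(x,z)=\sum_kf(x_k,z_k),\qquad z=(z_k)\in\bigoplus_k\ell^2 .$$

Then $c_*\|z\|^2\le\mathbf f\le\|z\|^2$, and $\nabla\mathbf f$ is Lipschitz. Solving coordinatewise shows that condition 2 of Lemma 2.1 holds for $\mathbf f$ with the same $\kappa_0$. In particular, $\nabla\mathbf f$ has slope $1/\kappa_0$ everywhere.

Identify $\mathbb X\times\bigoplus_k\ell^2$ with $\ell^2$, write $w=(w_1,z)$, and define

$$P(x,w)=\|w_1\|^2+7\kappa_0\,\mathbf f(x+w_1,z).$$

Assertion (i) is immediate.

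For (ii), use the variables $(x,x',z)$ with $x'=x+w_1$. This linear change affects the modulus only by an absolute factor. The inclusion $(\eta_1,\eta_2,\eta_3)\in\partial\Phi$ becomes

$$\begin{aligned}\eta_1&\in\partial\varphi(x)+2(x-x'),\\(\eta_2,\eta_3)&=(2(x'-x),0)+7\kappa_0\nabla\mathbf f(x',z).\end{aligned}$$

The operator $\partial\varphi+2I$ is maximal monotone and strongly monotone with modulus $1$. So its inverse $R$ is everywhere defined and nonexpansive. The system is therefore equivalent to $x=R(\eta_1+2x')$ together with

$$\mathcal G_{\eta_1}(x',z):=7\kappa_0\nabla\mathbf f(x',z)+\big(2x'-2R(\eta_1+2x'),\,0\big)=(\eta_2,\eta_3).$$

The first summand has slope $7$, and the second is $6$-Lipschitz. Hence $\mathcal G_{\eta_1}$ has slope $1$ everywhere. By the criterion (2.1), the last equation always has a solution, within twice the residual of any given point.

When $\eta$ is changed to $\eta'$, the residual at a solution for $\eta$ is at most $3\|\eta-\eta'\|$. So $(x',z)$ needs to move by at most $6\|\eta-\eta'\|$, and then $x$ moves by at most $13\|\eta-\eta'\|$. This proves (ii). ∎

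*Proof of Theorem* 1.3. In each case we apply Theorem 1.2 to a suitable $\varphi$.

(i) Write $\mathbb X\setminus\mathcal M$ as a countable union of open balls with centers $x^k$ and radii $\rho_k$. Take

$$\varphi(x)=\sum_k\epsilon_k\big(\rho_k^2-\|x-x^k\|^2\big)_+^2,$$

with weights $\epsilon_k>0$ so small that the series converges and $\nabla\varphi$ is $1$-Lipschitz. Then $\operatorname{argmin}\varphi=\mathcal M$.

(ii) On $\mathbb X=\mathbb R$ take $\varphi(t)=\epsilon t^2(2+\sin(2\log t^2))$, with $\varphi(0)=0$ and $\epsilon$ small. This function is comparable to $t^2$. Its derivative is Lipschitz and changes sign at points tending to $0$. So $0$ is not an isolated critical point of $\Phi$, and it is not strongly regular.

Since $\varphi$ is nonconvex and grows quadratically, some tilt of it has two global minimizers. Moreover $\varphi(\rho t)=\rho^2\varphi(t)$ for $\rho=\exp(-\pi/2)$. Hence there are arbitrarily small tilts with two global minimizers arbitrarily near $0$. Thus $0$ is not tilt-stable.

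(iii) Take a small multiple of $\varphi(t)=\exp(-1/t^2)$, with $\varphi(0)=0$.

(iv) Take for $\varphi$ the indicator function of $\mathcal Q_{m+1}$. The constraint map $(x,w)\mapsto x$ is surjective, so every feasible point is nondegenerate. The solution set $\mathcal Q_{m+1}\times\{0\}$ has no isolated point, so no solution is strongly regular. ∎
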